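\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{fact}[lemma]{Fact}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathscr{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pmo}{\{\pm1\}}
\newcommand{\score}{\mathrm{score}}
\newcommand{\gain}{\mathrm{gain}}
\newcommand{\Pad}{\mathrm{Pad}}
\newcommand{\negl}{\mathrm{negl}}

\title{Decision tree heuristics can undo smoothing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Greedy decision tree heuristics can need depth $\Omega(n)$ to learn the parity of two out of $n$ features. Smoothed analysis offers an explanation of why this is rarely a problem: once the feature biases are randomly perturbed, every $k$-junta is learned at depth $k$ (Brutzkus, Daniely, and Malach, 2020). Blanc, Lange, Qiao, and Tan (2021) showed that targets that are only close to $k$-juntas can need depth $2^{\Omega(k)}$. Their bound does not grow with $n$, so it is consistent with smoothing removing all dependence on the dimension.

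We show that the dependence on the dimension survives in full. For every $\eps>0$ and all large $n$, we construct a target that is $\eps$-close to a parity of $O(\log(1/\eps))$ features and on which these heuristics have error at least $\frac12-\eps$ up to depth $n-\sqrt n$. One target works for \emph{all} balanced product distributions, and hence for every outcome of the smoothing. The target uses the heuristic's own choices to measure the unknown biases, and then cancels the signal that they create.

Two complementary results locate the failure. It disappears when the corruption drops from $2^{-\Omega(k)}$ to $2^{-Ck}$ for a large constant $C$. It also disappears when all nodes of a level must split on the same feature: depth $2^{O(k)}\mathrm{poly}(1/\eps)$ then suffices to compete with every depth-$k$ tree, on every target.
\end{abstract}

\section{Introduction}

ID3~\cite{Qui86}, C4.5~\cite{Qui93}, and CART~\cite{BFOS84} grow a decision tree from the root down. Each uses a concave \emph{impurity function} $\G:[0,1]\to[0,1]$, and assigns impurity $\G(p)$ to a node at which a fraction $p$ of the examples is positive. The usual choices are the binary entropy, the Gini function $4p(1-p)$, and the function $2\sqrt{p(1-p)}$ of Kearns and Mansour~\cite{KM96}. The \emph{purity gain} of a feature is the expected drop in impurity caused by splitting on it. The heuristic splits on a feature of largest gain, continues in both children, and finally labels each leaf by majority.

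Much of the appeal of these heuristics lies in their ability to pick a few useful features out of a very large number $n$. Since $m$ examples only support a tree of typical depth $O(\log m)$, the least one could ask for is the following.

\begin{quote}
{\sl Suppose the target is very close to a decision tree of depth $k$. Is there a depth, depending on $k$ but not on $n$, at which the heuristics must do noticeably better than random guessing?}\hfill$(\diamondsuit)$
\end{quote}

\subsection{Background and prior work}

\paragraph{The parity example.} Under the uniform distribution the answer is no~\cite{KM96}. If the target is the parity of two features, all gains are zero, and the heuristics may read every irrelevant feature first. This example is fragile: a small bias in the two features gives them positive gain.

\paragraph{Smoothed analysis.} Smoothed analysis~\cite{ST04} is designed to discard fragile examples. In the model of~\cite{KT08,KST09}, the features are independent and their biases are randomly perturbed after the target has been fixed. Brutzkus, Daniely, and Malach~\cite{BDM20} proved that in this model the heuristics learn every $k$-junta, that is, every function of $k$ features, at depth $k$.

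Blanc, Lange, Qiao, and Tan~\cite{BLQT21} showed that this efficiency does not extend to larger classes. Depth-$k$ trees can require depth $2^{\Omega(k)}$, and targets that are $\eps$-close to $k$-juntas can require depth $\eps\cdot2^{\Omega(k)}$. To our knowledge the latter is the best lower bound for the agnostic smoothed setting. These results do not answer $(\diamondsuit)$. Their targets depend on only $2^{O(k)}$ features, so by~\cite{BDM20} they are learned at depth $2^{O(k)}$, however large $n$ is.

There is also a good reason to expect depth $2^{O(k)}$ to suffice in general. Fix a node at which the target is correlated with a nontrivial parity of at most $k$ features. By~\cite{KT08}, with high probability over the smoothing, some feature has gain $2^{-O(k)}$ at that node. The expected total gain along a path is at most $1$, so a typical path can pass through only $2^{O(k)}$ nodes with this much gain. The one gap in this argument is that the nodes of a greedy tree are not fixed. They depend on the perturbation.

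\subsection{This work: Linear depth in the smoothed setting}

We show that the gap cannot be closed, and that the answer to $(\diamondsuit)$ is no. A product distribution is \emph{balanced} if its marginals are bounded away from $0$ and $1$.

\begin{theorem}[Main result; informal]\label{thm:main-intro}
For every $\eps>0$ and all large $n$ there is a target $f:\pmo^n\to\pmo$ with the following property. Under every balanced product distribution, $f$ is $\eps$-close to a fixed parity of $O(\log(1/\eps))$ features, and every greedy tree of depth at most $n-\sqrt n$ has error at least $\frac12-\eps$.
\end{theorem}

For example, take $\eps=0.01$. A tree of constant depth is then $99\%$ accurate, whereas the heuristics are at most $51\%$ accurate until they have read almost every feature. The bound is optimal up to the lower-order term, since depth $n$ always suffices. It holds for entropy, Gini, the Kearns--Mansour function, and gain ratio. It allows arbitrary tie-breaking and inverse-polynomial errors in the gains.

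The hard instance is not fragile, because no change of the marginals within the balanced range repairs it. The learning problem is also easy: Kalai, Samorodnitsky, and Teng~\cite{KST09} learn decision trees agnostically in polynomial time in the smoothed model.

Our second theorem identifies what the failure depends on. In the \emph{level-wise} variant of a heuristic, all nodes of a level split on one common feature, chosen to maximize the average gain.

\begin{theorem}[Where the failure stops; informal]\label{thm:pos-intro}
In the smoothed setting:
\begin{enumerate}
\item For every target, the level-wise heuristic at depth $2^{O(k)}\mathrm{poly}(1/\eps)$ has error within $\eps$ of the best depth-$k$ tree.
\item For a large constant $C$, the usual heuristic learns targets that are $2^{-Ck}$-close to a $k$-junta at depth $k$.
\end{enumerate}
\end{theorem}

So the exponential lower bound of~\cite{BLQT21} has the right form for level-wise trees, and letting each node choose its own feature raises the worst-case depth to $(1-o(1))n$. Moreover, as the corruption of a $k$-junta grows from $2^{-Ck}$ to $2^{-k/C}$, the worst-case depth goes from $k$ to $(1-o(1))n$. Theorem~\ref{thm:pos-intro} is a short consequence of a lemma of Kalai and Teng~\cite{KT08}, and nearly all of our work goes into Theorem~\ref{thm:main-intro}.

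\subsection{Related Work}

Known dimension-free guarantees for impurity-based heuristics assume structure in the target, such as monotonicity~\cite{BLT20a,BLT20b}, submodularity~\cite{SZ20}, additivity~\cite{KT24}, or sufficient impurity decrease~\cite{CVFL22}. Syrgkanis and Zampetakis~\cite{SZ20} also study level-wise trees. Splitting by \emph{influence} has guarantees for general targets~\cite{BLT20a,SGBH26}, but estimating influences uses membership queries.

Tan, Klusowski, and Balasubramanian~\cite{TKB24} prove exponential sample lower bounds for greedy trees under the uniform distribution. These rest on the vanishing of certain Fourier coefficients, and their robust version weakens as the instance is perturbed. Other separations between greedy and optimal trees, such as those in~\cite{BMRS25}, also choose the distribution together with the target.

From~\cite{BLQT21} we take the observation that a long parity is nearly unbiased, and has nearly zero gain, under every balanced distribution. Making a greedy procedure evaluate a circuit is a familiar theme in the complexity of local search~\cite{JPY88} and of the simplex method~\cite{DS15}. Our estimator uses the classical device of dithering. The overall effect resembles overfitting in adaptive data analysis~\cite{DFH15}, with the perturbation in the role of the holdout set.

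\section{Preliminaries}

Inputs and labels are $\pm1$. A product distribution $\D$ with mean vector $\mu$ is \emph{$\delta$-balanced} if $|\mu_j|\le\rho:=1-2\delta$ for all $j$. A \emph{$c$-smoothed} $\delta$-balanced distribution is a random product distribution with $\Pr[x_j=1]=\widehat p_j+\Delta_j$, where $\widehat p_j\in(\delta+c,1-\delta-c)$ is fixed and the $\Delta_j$ are independent and uniform in $[-c,c]$. Every outcome of the smoothing is $\delta$-balanced.

For a set $B$ of variables let $\chi(B)=\prod_{j\in B}x_j$ and $\Sigma(B)=\sum_{j\in B}x_j$. We identify a function $F:\pmo^n\to\mathbb R$ with its multilinear extension, and write $\|F\|$ for its maximum absolute value.

The \emph{state} of a node is the vector $u$ with $u_j=x_j$ if $j$ has been queried, and $u_j=\mu_j$ if $j$ is \emph{free}. Then $F(u)$ is the conditional mean of $F$ at the node. The \emph{derivative} of a free variable $j$ in $F$ is $|\partial_jF(u)|$, which is at most $\|F\|$. A set of variables is \emph{untouched} if all its members are free, and \emph{complete} if none is.

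Let $p=(1+f(u))/2$. The purity gain of a free variable $j$ is
\[
\gain_j=\G(p)-\E_{x_j}\Big[\G\big(p+\tfrac12\,\partial_jf(u)\,(x_j-\mu_j)\big)\Big].
\]

\begin{definition}[Regular impurity functions]
A function $\G:[0,1]\to[0,1]$ is \emph{$(\alpha,\Lambda)$-regular} if it is $\alpha$-strongly concave, and on $[\frac14,\frac34]$ it is three times differentiable with $|\G'''|\le\Lambda$.
\end{definition}

The three functions in the introduction are regular. The condition differs from that of~\cite{BLQT21}, which bounds $\G''$ on all of $[0,1]$ and does not ask for a third derivative.

\begin{definition}[Greedy trees]
A decision tree is \emph{$\tau$-greedy} for $(f,\D,\G)$ if each internal node queries a free variable whose gain is within $\tau$ of the largest gain at that node.
\end{definition}

The definition places no condition on when a branch stops, so it covers every stopping and pruning rule. Given weights $\lambda_j$ and a state $u$, put
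\[
\score_j(F)=\lambda_j|\partial_jF(u)|,\qquad \Gamma(F)=\max_{j\text{ free}}\score_j(F).
\]
When derivatives are small, all regular heuristics maximize the score almost exactly.

\begin{lemma}\label{lem:score}
There is $\kappa=\kappa(\delta,\alpha,\Lambda)\ge2$ such that the weights $\lambda_j=(1-\mu_j^2)^{1/2}$ lie in $[1/\kappa,1]$ and the following holds. Suppose that $|f(u)|$ and all derivatives in $f$ are at most $\frac16$. If $\gain_i\ge\max_j\gain_j-\tau$, then
\[
\score_i(f)\ge\Gamma(f)-\kappa\,\Gamma(f)^2-\kappa\sqrt\tau .
\]
\end{lemma}

\begin{proof}
We have $\lambda_j\ge\sqrt\delta$. All arguments of $\G$ in the definition of $\gain_j$ lie in $[\frac14,\frac34]$. Write $s_j=\score_j(f)$ and $a=|\G''(p)|\ge\alpha$. By Taylor's theorem, $|\gain_j-as_j^2/8|\le\frac\Lambda6|\partial_jf(u)|^3$. Hence $\sqrt{8\,\gain_j/a}=s_j\pm O(s_j^2)$. Now use $\sqrt{\gain_i}\ge\max_j\sqrt{\gain_j}-\sqrt\tau$.
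\end{proof}

Gain ratio divides $\gain_j$ by the binary entropy $\mathrm H(x_j)\in[1-\mu_j^2,1]$. The lemma then holds with $\lambda_j^2=(1-\mu_j^2)/\mathrm H(x_j)$. Our lower bound uses nothing about the heuristic beyond Lemma~\ref{lem:score}, so it applies to gain ratio as well.

\section{Proof overview and formal statements of our results}

Split a set $S$ of variables into $d$ parts $S_1,\dots,S_d$, and let $\nu_i=\E[\chi(S_i)]$. The function $\prod_i(\chi(S_i)-\nu_i)$ is close to $\chi(S)$ and gives every variable zero gain. We cannot use it, because the target must be chosen before the $\nu_i$ are known. We therefore replace $\nu_i$ by a function of auxiliary variables, and arrange that its \emph{conditional} mean approaches $\nu_i$ along a typical greedy path. The values of the auxiliary variables say nothing about $\nu_i$. The information lies in which of them the heuristic chooses to query.

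The target works in rounds. Suppose each factor of the product has conditional mean at most $1/N$ in absolute value. Then all derivatives in the product are $O(N^{1-d})$. This leaves room to add $\mathrm{poly}(N)$ small terms that control the heuristic for a while. We use them to make the heuristic measure each factor and subtract the result, which improves $1/N$ to $1/N^{1.1}$. The cost of a round is a polynomial in $N$ whose degree does not depend on $d$. So for a large constant $d$, each round makes room for the next.

The main difficulty is measurement. A term whose effect on the heuristic depends on a factor $X$ also gives gain to the variables of $X$, and those variables must not be queried. We therefore make many weak measurements, strictly one at a time. Each is a race between two groups of variables, with the odds slightly tilted by $X$. A random sign and a random handicap remove the effect of the racers' own unknown biases.

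\begin{theorem}[Formal version of Theorem~\ref{thm:main-intro}]\label{thm:main}
Fix $\delta\in(0,\frac12]$ and $\alpha,\Lambda>0$. There is a constant $C$ such that for all $\eps\in(0,\frac12]$ and $n\ge\eps^{-C}$ there are a set $S\subseteq[n]$ with $|S|\le C\log(1/\eps)$ and a function $f:\pmo^n\to\pmo$ with the following properties. For every $\delta$-balanced product distribution $\D$, every $(\alpha,\Lambda)$-regular $\G$, and every $n^{-8}$-greedy tree $\mathcal T$ for $(f,\D,\G)$:
\begin{enumerate}
\item $\Pr_\D[f\ne\chi(S)]\le\eps/4$.
\item With probability at least $1-\eps/2$ over $x\sim\D$, none of the first $n-\sqrt n$ queries of $\mathcal T$ on $x$ is in $S$.
\item If $\mathcal T$ has depth at most $n-\sqrt n$, or has at most $\frac\eps2(1-\delta)^{-(n-\sqrt n)}$ leaves, then its error is at least $\frac12-\eps$, however its leaves are labeled.
\end{enumerate}
\end{theorem}

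\begin{theorem}[Formal version of Theorem~\ref{thm:pos-intro}]\label{thm:pos}
Fix $\delta,c,\alpha>0$. There is a constant $C$ such that the following hold for all $k\ge1$, every $\alpha$-strongly concave $\G:[0,1]\to[0,1]$, and every $c$-smoothed $\delta$-balanced $\D$. Here gains are exact and leaves are labeled by majority.
\begin{enumerate}
\item Fix $f:\pmo^n\to\pmo$ and $\eps\in(0,1)$. With probability at least $1-\eps$ over $\D$, the level-wise tree of depth $\min(n,\lceil2^{Ck}\eps^{-14}\rceil)$ has error at most $\eps$ more than that of any depth-$k$ tree.
\item Fix a $k$-junta $g$. With probability at least $0.99$ over $\D$, for every $f$ with $\Pr_\D[f\ne g]\le2^{-Ck}$, the greedy tree for $f$ grown to depth $k$ has error at most $\Pr_\D[f\ne g]$.
\end{enumerate}
\end{theorem}

In Sections~\ref{sec:warm}--\ref{sec:round} we assume without loss of generality that $\delta\le\frac14$. Constants may depend on $\delta$ and $\kappa$.

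\section{Warm-Up: A Target That Knows the Distribution}\label{sec:warm}

We begin with two simple lemmas. The first says that a product of small factors is very flat.

\begin{lemma}\label{lem:flat}
Let $X_1,\dots,X_d$ depend on disjoint sets of variables, with $\|X_i\|\le2$ and $|X_i(u)|\le\eta$. Then at $u$ all derivatives in $\prod_iX_i$ are at most $2\eta^{d-1}$.
\end{lemma}

\begin{proof}
A variable $j$ of $X_i$ has derivative $|\partial_jX_i(u)|\prod_{i'\ne i}|X_{i'}(u)|$.
\end{proof}

The second lets us work with real-valued targets.

\begin{lemma}\label{lem:rounding}
Let $n$ be large and $m=\lceil n^{1/5}\rceil$. Let $F$ be a function of $n-m^2$ variables with $\|F-\chi(S)\|\le\eps_0$, where $\rho^{|S|-1}\le\eps_0\le\frac1{20}$. There is a Boolean function $f$ of these variables and $m^2$ \emph{rounding variables} such that, for every $\delta$-balanced $\D$:
\begin{enumerate}
\item $\Pr[f\ne\chi(S)]\le\eps_0+n^{-4}$.
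\item At every node of an $n^{-8}$-greedy tree for $f$ where $S$ and the rounding variables are untouched, the queried variable $i$ satisfies
\begin{equation}\label{eq:F}
\score_i(F)\ge\Gamma(F)-\kappa\,\Gamma(F)^2-n^{-3}.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Split the rounding variables into $m$ groups of size $m$, and read their parities as the binary digits of a point $\xi\in[-1,1]$. Let $\widetilde F=F/(1+\eps_0)$. Set $f=1$ if $\widetilde F\ge\xi$, and $f=-1$ otherwise.

Even if one rounding variable is fixed, each digit has bias at most $\rho^{m-1}$. The distribution function of $\xi$ is therefore within $e^{-\Omega(m)}$ of the uniform one, and the mean of $f$ over the rounding variables is $\widetilde F\pm n^{-4}$. Since $\|\widetilde F-\chi(S)\|\le2\eps_0$, the first claim follows.

At a node as in the second claim, the value and the derivatives of $f$ are within $n^{-4}$ of those of $\widetilde F$. In particular they are at most $2\eps_0+n^{-4}\le\frac16$. Lemma~\ref{lem:score} gives $\score_i(\widetilde F)\ge\Gamma(\widetilde F)-\kappa\Gamma(\widetilde F)^2-O(n^{-4})$. Multiplying by $1+\eps_0$ gives~\eqref{eq:F}.
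\end{proof}

These lemmas already give a hard target for any one known distribution. Let $\nu_i=\E_\D[\chi(S_i)]$, let $\Pad$ consist of all remaining variables, and take
\[
F=(\chi(S_1)-\nu_1)(\chi(S_2)-\nu_2)+n^{-2}\,\Sigma(\Pad).
\]
The variables of $S=S_1\cup S_2$ have derivative $0$ and those of $\Pad$ have derivative $n^{-2}$. By~\eqref{eq:F}, the heuristic queries all of $\Pad$ first. We now reach essentially the same situation without knowing $\D$.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}

The following lemma describes one round. It is proved in Section~\ref{sec:round}. Write $N^+=\lceil N^{1.1}\rceil$.

\begin{lemma}[One round]\label{lem:round}
There is a constant $b=b(\delta,\kappa)\in\mathbb N$ such that the following holds for every $d$ and all integers $N\ge N_0(\delta,\kappa,d)$. Let $X_1,\dots,X_d$ be functions with $\|X_i\|\le2$. One can introduce at most $N^9$ \emph{new} variables and define
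\begin{itemize}
\item a function $G$ of the new variables and those of the $X_i$, with $\|G\|\le N^{20}$, and
\item functions $Y_1,\dots,Y_d$ of disjoint sets of new variables, with $\|Y_i\|\le N^{-3/4}$,
\end{itemize}
with the following property. Take any $\delta$-balanced $\D$, any weights $\lambda_j\in[1/\kappa,1]$, and any state $u$ at which the new variables are untouched and $|X_i(u)|\le1/N$ for all $i$. With probability at least $1-N^{-1/20}$ over the values of the new variables, every sequence of queries from $u$ in which each queried variable $j$ satisfies
\begin{equation}\label{eq:G}
\score_j(G)\ge(1-N^{-100})\,\Gamma(G)-N^{-b}
\end{equation}
consists of new variables only, until it ends or reaches a state $u'$ such that
\begin{enumerate}
\item[(a)] $G$ is constant on the subcube of $u'$, and
\item[(b)] $|(X_i-Y_i)(u')|\le1/N^+$ for all $i$.
\end{enumerate}
\end{lemma}

It is essential that $b$ does not depend on $d$, and that $G$ and the $Y_i$ do not depend on $\D$.

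\begin{proof}[Proof of Theorem~\ref{thm:main}]
Set $A=10b+300$ and $d=4(A+b)+1$. Let $N_1$ be the larger of $\lceil(4/\eps)^{20}\rceil$ and a sufficiently large constant, and let $N_{r+1}=N_r^+$. Then $\sum_{r'\ge r}N_{r'}^{-t}\le2N_r^{-t}$ for every $t\ge\frac1{20}$. Assume $n\ge N_1$, and let $R\ge0$ be the number of indices $r\ge1$ with $N_r^{A+b}\le n$.

\paragraph{The target.} Let $S$ be the union of disjoint sets $S_1,\dots,S_d$, each of size $\lceil(\ln N_1)/(2\delta)\rceil$. Then $|S|=O(\log(1/\eps))$. Put $X_i^1=\chi(S_i)$, so that $|X_i^1(\mu)|\le1/N_1$ for every balanced $\mu$. For $r=1,\dots,R$, apply Lemma~\ref{lem:round} to $N_r$ and $X_1^r,\dots,X_d^r$ to obtain $G_r$ and the $Y_i^r$, and put $X_i^{r+1}=X_i^r-Y_i^r$. For each $r$ the functions $X_1^r,\dots,X_d^r$ depend on disjoint sets of variables and have norm at most $1+2N_1^{-3/4}\le2$. Define
\[
F=\prod_{i=1}^dX_i^{R+1}+\sum_{r=1}^RN_r^{-A}G_r+n^{-2}\,\Sigma(\Pad).
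\]
Here $\Pad$ contains all variables other than $S$, the variables of the rounds, and the rounding variables. There are at most $|S|+2n^{9/300}+\lceil n^{1/5}\rceil^2\le\sqrt n$ of those, so $|\Pad|\ge n-\sqrt n$. Also
\[
\|F-\chi(S)\|\le(1+2N_1^{-3/4})^d-1+2N_1^{20-A}+1/n\le N_1^{-1/2}.
\]
Let $f$ be given by Lemma~\ref{lem:rounding} with $\eps_0=N_1^{-1/2}$. This proves item~1.

\paragraph{The rounds run in order.} Follow the path of a random $x$ in $\mathcal T$. Say that the path \emph{enters round $r$} at the first state $u$ such that only variables of rounds $1,\dots,r-1$ have been queried, $G_1,\dots,G_{r-1}$ are constant on the subcube, and $|X_i^r(u)|\le1/N_r$ for all $i$. It enters round $1$ at the root.

Suppose that it enters round $r\le R$, and write $N=N_r$. As long as only variables of round $r$ are queried, \eqref{eq:F} applies, and
\[
|X_i^{R+1}(u)|\le1/N+2N^{-3/4}\le N^{-1/2}.
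\]
We bound the derivatives in the terms of $F$ other than $N^{-A}G_r$:
\begin{itemize}
\item in the product they are at most $2N^{-2(A+b)}$, by Lemma~\ref{lem:flat};
\item in the earlier rounds they are $0$;
\item in the later rounds they total at most $2N^{1.1(20-A)}=2N^{-A-b-8}$;
\item in the padding they are at most $n^{-2}\le N^{-2(A+b)}$.
\end{itemize}
Hence $\partial_jF(u)=N^{-A}(\partial_jG_r(u)\pm N^{-b-7})$ for every free $j$. In particular $\kappa\Gamma(F)\le2\kappa N^{20-A}\le N^{-100}$. As $n^{-3}\le N^{-A-b-7}$, inequality~\eqref{eq:F} implies~\eqref{eq:G} for $G_r$.

Conditioned on the node at which round $r$ is entered, the variables of that round have their original distribution. By Lemma~\ref{lem:round}, except with probability $N_r^{-1/20}$, the path queries only variables of round $r$ until it ends or enters round $r+1$. The total failure probability is at most $2N_1^{-1/20}\le\eps/2$.

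\paragraph{The padding comes next.} On entering round $R+1$ we have $|X_i^{R+1}(u)|\le1/N_{R+1}<n^{-1/(A+b)}$. By Lemma~\ref{lem:flat}, every variable outside $\Pad$ has derivative at most $2n^{-4}$ in $F$. The variables of $\Pad$ have derivative $n^{-2}$, and querying them changes none of these derivatives. By~\eqref{eq:F}, all of $\Pad$ is queried before anything else. This proves item~2.

\paragraph{The error.} A leaf of depth more than $n-\sqrt n$ has probability at most $(1-\delta)^{n-\sqrt n}$. So under either hypothesis of item~3, the leaves at which $S$ is untouched have total probability at least $1-\eps$. At such a leaf, either label disagrees with $\chi(S)$ with probability at least $\frac12(1-1/N_1)$. By item~1, the error of $\mathcal T$ is at least $\frac12(1-\eps)(1-1/N_1)-\eps/4\ge\frac12-\eps$.
\end{proof}

\begin{remark}[Finite samples]
The proof uses greediness only at nodes where all relevant arguments of $\G$ lie in $[\frac14,\frac34]$, and $\G$ is Lipschitz on a neighborhood of this interval. By Hoeffding's inequality and a union bound over the $3^n$ subcubes, with high probability the empirical gains are accurate to $o(n^{-8})$ at every such node that holds at least $n^{20}$ examples. So Theorem~\ref{thm:main} also applies to the heuristics run on a sample of any size, provided that nodes with fewer than $n^{20}$ examples are not split.
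\end{remark}

\section{Proof of Lemma~\ref{lem:round}}\label{sec:round}

Throughout this section $N$ is sufficiently large. A quantity is \emph{negligible}, written $\negl$, if it is $N^{-\omega(1)}$ uniformly in $\D$, the weights, and the states under discussion. Variables that are not new are called \emph{outside} variables. The constants $c_0,h_1,h_1^*,c_1,h_2,h_2^*,b$ are integers chosen in this order, and they depend only on $\delta$ and $\kappa$.

\subsection{Components}

Each copy of a component below uses fresh new variables. Several components come with an event called \emph{soundness}. This event is determined by the input $x$ and does not depend on the order of the queries.

\paragraph{Blocks and seeds.} A \emph{block} $B$ is a set of $N$ variables. While $B$ is untouched, $\chi(B)$ and all its derivatives are at most $\rho^{N-1}$ in absolute value, which is negligible. A \emph{sign seed} is the parity of one block. A \emph{seed with range $I$} is the point of the interval $I$ whose $N$ binary digits are the parities of $N$ blocks. Its distribution function differs negligibly from the uniform one. Our intervals have length $O(\log N)$, so a seed can be coupled to an exactly uniform point at negligible distance. Seeds will be queried first, and we treat them as constants when we discuss derivatives.

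\paragraph{Flags.} A \emph{flag of strength $z$}, where $2\le z\le N^7$, is a function
\[
\phi=1-\prod_{t=1}^{\lceil\log_2z\rceil}\big(1+\chi(B_t)\big),
\]
where the $B_t$ are blocks. It has at most $N^2$ variables, whose sum we denote by $\Sigma(\phi)$, and $\|\phi\|\le2z$. It is \emph{sound} if $\phi(x)=1$, which fails with probability at most $2/z$. While $\phi$ is untouched, its value and derivatives are negligible. When a sound flag is complete, its value is $1$. A flag thus records whether the heuristic has chosen to query it.

\paragraph{Fuses.} Let $q=\lceil\kappa/\delta\rceil$. A \emph{fuse} consists of $\lceil10\,\delta^{-q}\ln N\rceil$ groups $W$ of $q$ variables each, and is the function
\[
K=\prod_W\ \frac1q\sum_{j\in W}\frac{1+x_j}2 .
\]
It is \emph{sound} if $K(x)=0$. Each factor vanishes with probability at least $\delta^q$, so soundness fails with probability at most $N^{-10}$. At any state, a factor is either $0$ or in $[\delta/q,1]$, and an untouched factor is at least $\delta$. So there is a constant $c_0$ such that:
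\begin{enumerate}
\item[(K1)] Either $K$ vanishes on the current subcube, or $N^{-c_0}\le K(u)\le1$.
\item[(K2)] Every free variable of $K$ has derivative at least $K(u)/(2q)$. If $K$ is untouched, then $K(u)>0$ and every derivative is at most $K(u)/(2\kappa)$.
\end{enumerate}

\paragraph{Avalanches.} Let $h\ge1$ be a constant, $m=\lceil(h/\delta)\ln N\rceil+1$, and $\zeta=\delta/(2h)$. An \emph{avalanche of height $h$} is a function
\[
P=\prod_{j=1}^m(x_j+\zeta_j),
\]
where the $\zeta_j$ are seeds with range $[0,\zeta]$. By the variables of $P$ we mean $x_1,\dots,x_m$. While $P$ is incomplete, its \emph{slope} $\nabla P$ is the largest derivative of a free variable in $P$.

\begin{lemma}\label{lem:avalanche}
An avalanche of height $h$ has the following properties.
\begin{enumerate}
\item[(P1)] If $P$ is untouched, then $\nabla P\le N^{-h}$. If $P$ is incomplete, then $|P(u)|\le\nabla P$.
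\item[(P2)] $\|P\|\le N$. If $P$ is complete, then $|P(u)|\ge1/N$.
\item[(P3)] A query that leaves $P$ incomplete does not decrease $\nabla P$.
\item[(P4)] There is a constant $h^*\ge h$ such that, with probability at least $1-N^{-10}$, the untouched value of $|P|$ is at least $N^{-h^*}$ and the numbers $|\mu_j+\zeta_j|/\lambda_j$ are pairwise at least $N^{-20}$ apart.
\end{enumerate}
\end{lemma}

\begin{proof}
In absolute value, a free factor is at most $\rho+\zeta\le1-\delta$, and a queried factor lies in $[1-\zeta,1+\zeta]$. This gives (P1). It also gives (P2), because $\zeta\le\frac18$ and $\zeta m=\frac12\ln N+O(1)$.

The slope is the product of the absolute values of all factors except the smallest free one. A query replaces one free factor of this product by a queried factor, and $1-\zeta\ge1-\delta$. This gives (P3).

For (P4), first let the $\zeta_j$ be exactly uniform. Then $\E|\mu_j+\zeta_j|^{-1/2}\le\sqrt{8/\zeta}$. By Markov's inequality,
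\[
\Pr\Big[\prod_j|\mu_j+\zeta_j|<2N^{-h^*}\Big]\le(2N^{-h^*})^{1/2}(8/\zeta)^{m/2},
\]
which is at most $N^{-11}$ for a large constant $h^*$. Some two of the numbers $|\mu_j+\zeta_j|/\lambda_j$ are within $2N^{-20}$ of each other with probability $O(m^2N^{-20})$. Passing to the actual seeds changes the product and these numbers negligibly.
\end{proof}

An avalanche is \emph{sound} if the event in (P4) holds. In that case $P(u)$ is never zero, and $\nabla P\ge N^{-h^*}$ until $P$ is complete. A free variable has $\score_j(P)=|P(u)|\,\lambda_j/|\mu_j+\zeta_j|$. So the ranking of the free variables by score is always the same, and consecutive scores differ by a factor of at least $1+N^{-20}/\kappa$. We call this ranking the \emph{canonical order}.

\subsection{Gates and Sensors}

We use two kinds of \emph{tasks}, called gates and sensors. A task is a function $H$ with a set of \emph{own} variables. It may also depend on seeds, outside variables, and flags of earlier tasks. Set
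\[
h_1=2c_0+220,\qquad c_1=2h_1^*+2c_0+2,
\]
where $h_1^*$ is given by (P4) for height $h_1$. Every task will satisfy $\|H\|\le N^{c_1}$.

A query to $j$ is \emph{$H$-greedy} if $\score_j(H)\ge(1-N^{-99})\Gamma(H)$. For each kind of task we specify when it is \emph{finished}. A finished task always has negligible derivatives. A task \emph{runs cleanly} from a state if, along every sequence of $H$-greedy queries and until the task is finished, $\Gamma(H)\ge N^{-c_1}$ and only own variables are queried.

\paragraph{Gates.} A \emph{gate} is a task $H=g\cdot\Sigma(\phi)$. Its own variables are those of the flag $\phi$. The function $g$ is an affine function of earlier flags with integer coefficients, which may depend on seeds, and $\|g\|\le N^{12}$.

Suppose that $\phi$ is untouched, and that each flag in $g$ is either untouched, or sound and complete. Then $g$ has negligible derivatives and $g(u)=z+\negl$ for an integer $z$. If $z=0$, the gate is finished at once and $\phi$ stays untouched. If $z\ne0$, every free variable of $\phi$ has derivative at least $\frac12$ and all other derivatives are negligible. In this case the gate is finished when $\phi$ is complete. So the gate runs cleanly, and it completes $\phi$ if and only if $z\ne0$.

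\paragraph{Sensors.} Let $X$ be a function of outside variables with $\|X\|\le2$. Put
\[
\theta=\frac1{16q\kappa},\qquad L=(h_1^*+c_0+1)\ln N .
\]
The own variables of a \emph{sensor for $X$} are those of two avalanches $P,P'$ of height $h_1$, a fuse $K$, a block $B$, and a flag $\phi$ of strength $N^7$. The sensor also uses a sign seed $s$ and a seed $U$ with range $[-L,L]$. It is the function
\begin{equation}\label{eq:sensor}
H=a\,K\,P\;+\;P'\,\big(1+N^{-3}\Sigma(B)\big)\;+\;\gamma\,P\,\big(1+\chi(B)\big)\,\Sigma(\phi),
\end{equation}
where
\[
a=e^U(1+s\theta X),\qquad\gamma=\min(1,e^U)\,N^{-h_1/2}.
\]
Note that $e^U/2\le a\le2e^U$ and $\|H\|\le N^{c_1}$. A sensor is finished when $H$ is constant on the current subcube.

The two avalanches race. If $P$ wins, the third term makes the heuristic query $\phi$. If $P'$ wins, the heuristic first queries $B$, which switches the third term off half of the time. In both cases the fuse then removes the dependence on $X$.

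To determine the winner, suppose that $P$ and $P'$ are sound. Query $P$ in canonical order on the input $x$, and let $\beta$ be the minimum of $\Gamma(P)$ over the $m$ incomplete states that arise. A state attaining the minimum is a \emph{bottleneck}. Define $\beta'$ in the same way for $P'$. Both numbers lie in $[N^{-h_1^*}/\kappa,N^{-h_1}]$. Let $K_0$ and $\eta\in[\frac12,2]$ be the untouched values of $K$ and of $1+N^{-3}\Sigma(B)$, and set
\[
U^*=\ln\frac{\eta\beta'}{K_0\beta}.
\]
If $P$ or $P'$ is not sound, set $U^*=0$. In either case $|U^*|\le L-1$, and $U^*$ is independent of $U$, $s$, and $\chi(B)$.

Fix the state of the outside variables, so that $X$ and $a$ are numbers. Define
\[
Z=\begin{cases}0&\text{if }\ln a<U^*\text{ and }\chi(B)=-1\text{ on the input }x,\\1&\text{otherwise.}\end{cases}
\]
The sensor is \emph{sound} if $P,P',K,\phi$ are sound and $|\ln a-U^*|\ge N^{-20}$. Since $U$ is nearly uniform, soundness fails with probability $O(N^{-7})$.

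\begin{lemma}\label{lem:sensor}
A sound sensor whose own variables are untouched runs cleanly. When it is finished, $\phi$ is complete if $Z=1$ and untouched if $Z=0$.
\end{lemma}

\begin{proof}
Scores and derivatives refer to $H$ unless stated otherwise. Let $V$ be the current value of $|aKP|$.

\emph{Outside variables are not queried.} They occur only in $a$, so their derivatives are at most $4\theta V=V/(4q\kappa)$. If $V\ne0$, the sound fuse has a free variable, and by (K2) its score is at least $V/(2q\kappa)$. So an outside variable always has score at most $\Gamma(H)/2$, and it is not queried while $\Gamma(H)>0$.

\emph{While $P$ is incomplete, $K$ and $\phi$ stay untouched.} Let $\Gamma_1=aK_0\,\Gamma(P)$ be the largest score of a variable of $P$ in the first term of~\eqref{eq:sensor}. By (K1) and (P1),
\[
\Gamma_1\ge\frac{e^UN^{-c_0}\,\nabla P}{2\kappa}\qquad\text{and}\qquad\Gamma_1\ge\frac V\kappa .
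\]
Every derivative in the third term is at most $2\gamma N^2\nabla P\le N^{-100}\Gamma_1$. By (K2), the variables of $K$ have score at most $V/(2\kappa)\le\Gamma_1/2$. So no variable of $K$ or $\phi$ is $H$-greedy. Moreover, the gaps in the canonical order are much larger than $N^{-99}$, so any query to $P$ follows that order.

\emph{While $P'$ is incomplete, $B$ stays untouched.} The variables of $P'$ occur only in the second term, and their largest score is $\Gamma_2=\eta\,\Gamma(P')\ge\nabla P'/(2\kappa)$. The variables of $B$ have derivative at most $N^{-3}\nabla P'+\negl$, so they are not $H$-greedy. Again any query to $P'$ follows the canonical order.

\emph{Once $P'$ is complete,} every free variable of $B$ has derivative at least $N^{-4}-\gamma N^3\ge N^{-4}/2$, by (P2).

\emph{The case $\ln a>U^*$.} While $P$ is incomplete, $\Gamma_1\ge aK_0\beta\ge(1+N^{-20})\eta\beta'$. So $P'$ cannot move past a bottleneck, and $P$ is completed first. At that moment, by (P3),
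\[
\nabla P'\le\kappa\beta'\le\kappa\min\big(N^{-h_1},\,2aK_0\beta\big)\le4\kappa\gamma N^{-h_1/2}.
\]
As $B$ is untouched, every free variable of $\phi$ now has derivative at least $\gamma/(2N)$, which is far larger. Hence $\phi$ is completed before $P'$ is queried again.

\emph{The case $\ln a<U^*$.} While $P'$ is incomplete, $\Gamma_2\ge\eta\beta'\ge(1+N^{-20})aK_0\beta$. So $P$ cannot move past a bottleneck, and $P'$ is completed first. At that moment $aK_0\nabla P\le\kappa aK_0\beta\le2\kappa N^{-h_1}$. Hence $B$ is completed before $P$ is queried again. If $\chi(B)=-1$, the third term vanishes from then on, and $\phi$ is never touched.

\emph{Progress.} The last column below gives a lower bound on $\Gamma(H)$ in each of five situations, up to a constant factor.
\[
\begin{array}{lll}
\text{situation}&\text{witness in}&\text{score}\\\hline
P\text{ incomplete}&P&e^{-L}N^{-c_0-h_1^*}\\
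P'\text{ incomplete}&P'&N^{-h_1^*}\\
P'\text{ complete, }B\text{ incomplete}&B&N^{-4}\\
P\text{ complete, }K(u)\ne0&K&e^{-L}N^{-c_0-1}\\
P,B\text{ complete, }\chi(B)=1,\ \phi\text{ incomplete}&\phi&e^{-L}N^{-h_1/2-1}
\end{array}
\]
Each entry is at least $N^{1-c_1}$, so $\Gamma(H)\ge N^{-c_1}$ in all five situations. If none of them holds, then $P,P',B$ are complete, $K$ vanishes, and either $\chi(B)=-1$ or $\phi$ is complete. Then $H$ is constant on the subcube. Together with the two cases above, this proves the lemma.
\end{proof}

The threshold $U^*$ depends in a complicated way on the unknown biases of the sensor's own variables. It drops out of the following expectation.

\begin{lemma}\label{lem:mean}
$\displaystyle\E[sZ]=\frac{\operatorname{artanh}(\theta X)}{4L}+\negl$.
\end{lemma}

\begin{proof}
Condition on $U^*$. Up to negligible error, $s$, $U$, and $\chi(B)$ are independent and uniform. We have $|U^*-\ln(1+s\theta X)|\le L$, and so
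\[
\Pr[Z=0\mid s]=\frac12\cdot\frac{L+U^*-\ln(1+s\theta X)}{2L}+\negl .
\]
Multiply by $-s$ and average over $s$. The result is $\frac1{8L}\ln\frac{1+\theta X}{1-\theta X}+\negl$.
\end{proof}

\subsection{Tasks Are Run One at a Time}

Adding many sensors together would not work, since their contributions to the derivative of an outside variable would add up. We need to keep every task hidden until its turn.

Let $H_1,\dots,H_T$ be tasks, with $T\le N^5/2$. Put $T'=T+\lceil\log_2N\rceil$, and let $H_t=0$ for $T<t\le T'$. These empty tasks count as finished. Set
\[
h_2=2c_1+130,\qquad b=h_2^*+1 .
\]
For each $t\le T'$ take an avalanche $Q_t$ of height $h_2$ and a block $C_t$. Let
\[
\Psi=\prod_{t=T+1}^{T'}\big(1+\chi(C_t)\big).
\]
Then $\|\Psi\|\le2N$, and $\Psi(x)=0$ with probability at least $1-2/N$. Let $\mathrm{Seed}$ be the set of all variables used in seeds. With the convention $\chi(C_0)=1$, define
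\begin{equation}\label{eq:chain}
G=N^7\,\Sigma(\mathrm{Seed})+\sum_{t=1}^{T'}\chi(C_{t-1})\,Q_t\,\Big(1+N^{-3}\,\Sigma(C_t)+N^{-c_1-20}\,\chi(C_t)\,\Psi\,H_t\Big).
\end{equation}
Each $t$ accounts for $O(N^2\log N)$ variables. So there are at most $N^8$ new variables, and $\|G\|\le N^{20}$. Once the seeds are fixed, the factors in each product in~\eqref{eq:chain} depend on disjoint sets of variables, so the products may be evaluated factor by factor at any state.

\begin{lemma}\label{lem:chain}
Suppose that all $Q_t$ are sound, and that each task runs cleanly from the state left by its predecessors. Then a sequence of queries that starts with the new variables untouched and obeys~\eqref{eq:G} proceeds as follows. It first completes $\mathrm{Seed}$. Then, for $t=1,\dots,T'$ in turn, it completes $Q_t$, completes $C_t$, and makes $H_t$-greedy queries until $H_t$ is finished. If $\Psi(x)=0$, then $G$ is constant on the resulting subcube.
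\end{lemma}

\begin{proof}
The sum over $t$ in~\eqref{eq:chain} has norm at most $2N^6$. So seed variables have derivative at least $N^7-2N^6$, all others have derivative at most $2N^6$, and the seeds are queried first.

Suppose that steps $1,\dots,t-1$ have gone as described, and that since then only variables of $Q_t$, of $C_t$, and own variables of $H_t$ have been queried. We record four bounds on the summands of~\eqref{eq:chain}.
\begin{enumerate}
\item[(i)] The parts containing tasks have total norm at most $N^5\cdot N\cdot N^{-c_1-20}\cdot2N\cdot N^{c_1}=2N^{-13}$.
\item[(ii)] Each summand $t'<t$ is a constant plus a bounded multiple of $\Psi H_{t'}$, where $H_{t'}$ is finished. Its derivatives are negligible, except possibly for variables of $C_t$ when $t>T$ and $C_t$ has been touched.
\item[(iii)] Summand $t+1$ has derivatives at most $2N^{-h_2}$, by (P1). They are negligible while $C_t$ is untouched.
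\item[(iv)] Each later summand is a multiple of the parity of an untouched block, so its derivatives are negligible.
\end{enumerate}

\emph{While $Q_t$ is incomplete} and $C_t$ is untouched, some variable of $Q_t$ has derivative at least $\nabla Q_t/2$. Every variable outside $Q_t$ has derivative at most $N^{-3}\nabla Q_t+\negl$. Since $\nabla Q_t\ge N^{-h_2^*}=N^{1-b}$, the next query is in $Q_t$.

\emph{While $Q_t$ is complete and $C_t$ is not,} the term $N^{-3}\chi(C_{t-1})Q_t\Sigma(C_t)$ gives each free variable of $C_t$ derivative at least $N^{-4}$. By (i), (iii), and (iv), everything else contributes at most $3N^{-13}$ to any derivative. So the next query is in $C_t$.

\emph{When both are complete} and $t\le T$, the blocks of $\Psi$ are untouched, so $\Psi(u)=1+\negl$. By (ii)--(iv), for every free $j$,
\[
\partial_jG(u)=\omega\,\partial_jH_t(u)\pm3N^{-h_2},
\]
where $\omega$ does not depend on $j$ and $|\omega|\ge N^{-c_1-22}$. Dividing~\eqref{eq:G} by $|\omega|$ shows that the queried variable satisfies
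\[
\score_j(H_t)\ge(1-N^{-100})\,\Gamma(H_t)-7N^{-c_1-108}.
\]
Until $H_t$ is finished we have $\Gamma(H_t)\ge N^{-c_1}$. So the query is $H_t$-greedy, and hence it is a query to an own variable of $H_t$. This completes the induction.

After step $T'$, the seeds and all $Q_t$ and $C_t$ are complete. If $\Psi(x)=0$, all tasks have disappeared from~\eqref{eq:chain}, and $G$ is constant.
\end{proof}

\subsection{Measuring and Subtracting}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Let $M=N^4$. Let $\mathcal Y$ be the set of integer multiples of $1/N^+$ in $[-2/N,2/N]$, so that $|\mathcal Y|\le5N^{0.1}$. For each integer $v\in[-M,M]$ let $\psi(v)$ be a point of $\mathcal Y$ nearest to $4Lv/(\theta M)$. For each $i\in[d]$ we list the following tasks, in order, omitting $i$ from the notation.
\begin{enumerate}
\item $M$ sensors for $X_i$, with sign seeds $s_t$, flags $\phi_t$, and outcomes $Z_t$.
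\item For each integer $v\in[-M,M]$, a gate with $g=\sum_{t}s_t\phi_t-v$ and a flag $\phi'_v$ of strength $N^7$.
\item For each $y\in\mathcal Y$, a gate with $g=\sum_{v:\,\psi(v)=y}(1-\phi'_v)$ and a flag $\phi''_y$ of strength $N^{0.1}$.
\end{enumerate}
In total there are $O(dN^4)\le N^5/2$ tasks. Let $G$ be given by~\eqref{eq:chain}, and put
\[
Y_i=\sum_{y\in\mathcal Y}y\,\phi''_y,\qquad\text{so that}\qquad\|Y_i\|\le5N^{0.1}\cdot\frac2N\cdot2N^{0.1}\le N^{-3/4}.
\]

\paragraph{The good event.} Fix $\D$, the weights, and the starting state $u$. Let $v_i=\sum_ts_tZ_t$, summed over the sensors for $X_i$. We require the following.
\begin{itemize}
\item All $Q_t$, all sensors, and all flags $\phi'_v$ are sound, and $\Psi(x)=0$. This fails with probability $O(1/N)$.
\item For each $i$, $|4Lv_i/(\theta M)-X_i(u)|\le N^{-3/2}$. The terms $s_tZ_t$ depend on disjoint sets of variables. By Hoeffding's inequality, $v_i/M$ is within $N^{-1.7}$ of its mean except with negligible probability. The requirement then follows from Lemma~\ref{lem:mean}, because $|\theta^{-1}\operatorname{artanh}(\theta X)-X|\le N^{-3}$ when $|X|\le1/N$.
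\item For each $i$, the flag $\phi''_{\psi(v_i)}$ is sound. Since $v_i$ is independent of the variables of the flags $\phi''_y$, this fails with probability at most $2dN^{-0.1}$.
\end{itemize}
The total failure probability is at most $N^{-1/20}$.

\paragraph{The run.} Assume the good event. By Lemma~\ref{lem:sensor}, each sensor runs cleanly, and leaves $\phi_t$ complete if $Z_t=1$ and untouched if $Z_t=0$. The gates of the second group therefore run cleanly. They leave $\phi'_{v_i}$ untouched and complete every other $\phi'_v$. The gates of the third group then run cleanly too. They complete $\phi''_{\psi(v_i)}$ and leave every other $\phi''_y$ untouched.

By Lemma~\ref{lem:chain}, only new variables are queried until the sequence ends or step $T'$ is over. In the latter case $G$ is constant on the subcube of the final state $u'$, which is (a). Finally, $X_i(u')=X_i(u)$ and $Y_i(u')=\psi(v_i)+\negl$. Hence
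\[
|(X_i-Y_i)(u')|\le N^{-3/2}+\frac1{2N^+}+\negl\le\frac1{N^+},
\]
which is (b).
\end{proof}

\section{Proof of Theorem~\ref{thm:pos}}

Let $\widehat f(I)$ denote the coefficient of $f$ at the orthonormal basis function $\prod_{j\in I}(x_j-\mu_j)/(1-\mu_j^2)^{1/2}$.

\begin{fact}[{\cite[Lemma~4]{KT08}}]\label{fact:KT}
Let $f:\pmo^n\to[-1,1]$, $\sigma\in(0,\frac12)$, and $\bar\mu\in[-1+2\sigma,1-2\sigma]^n$. Let $\mu$ be uniform in $\bar\mu+[-\sigma,\sigma]^n$, and let $t,\beta>0$. The probability that there are $I'\subseteq I$ with $|I|\le k$, $|\widehat f(I)|\ge\beta$, and $|\widehat f(I')|\le t$ is at most $t^{1/2}\beta^{-5/2}(2/\sigma)^{2k}$.
\end{fact}

Cut each perturbation interval into $\lceil c/\delta\rceil$ equal parts and condition on the parts. This lets us assume $c\le\delta$, and then Fact~\ref{fact:KT} applies with $\sigma=2c$. We also use that, by strong concavity,
\begin{equation}\label{eq:strong}
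\gain_j\ge\frac\alpha8(1-\mu_j^2)\,\partial_jf(u)^2 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:pos}]
\emph{Level-wise trees.} Let $\beta=\eps2^{-k}$ and $t=\eps^2\beta^5(\sigma/2)^{4k}$. By Fact~\ref{fact:KT}, with probability at least $1-\eps$ we have $|\widehat f(\{j\})|>t$ whenever $j$ lies in a set $I$ with $|I|\le k$ and $|\widehat f(I)|\ge\beta$.

If $j$ has not yet been chosen, it is free at \emph{every} node of the current level, so the average of $\partial_jf(u)$ over the level is $\partial_jf(\mu)$. By~\eqref{eq:strong} and Jensen's inequality, its average gain is at least $\frac\alpha8\widehat f(\{j\})^2$. The average gains of the chosen variables sum to at most $1$. So after $\lceil8/(\alpha t^2)\rceil=2^{O(k)}\eps^{-14}$ levels, the set $J$ of chosen variables contains every $j$ with $|\widehat f(\{j\})|>t$. It therefore contains every set $I$ as above.

Let $f_J=\E[f\mid x_J]$ and let $g$ be any depth-$k$ tree. The function $g$ has degree at most $k$ and at most $4^k$ nonzero coefficients, so $\sum_I|\widehat g(I)|\le2^k$. Hence
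\[
\E[fg]=\E[f_Jg]+\sum_{I\not\subseteq J}\widehat f(I)\widehat g(I)\le\E|f_J|+\eps .
\]
The level-wise tree has error $(1-\E|f_J|)/2$, and $g$ has error $(1-\E[fg])/2$. This proves item~1.

\emph{Very small corruption.} A nonconstant restriction of the junta $g$ has variance at least $\delta^k$. So it has a coefficient of absolute value at least $(\delta/2)^{k/2}$ on a nonempty set. Apply Fact~\ref{fact:KT} to each of the at most $3^k$ restrictions. With probability at least $0.99$, every nonconstant restriction has a degree-one coefficient of absolute value at least $t$, where now $t=2^{-O(k)}$.

Let $\nu=\Pr[f\ne g]\le2^{-Ck}$. Consider a node that fixes only junta variables and at which $g$ is not constant. This node and all its possible children have probability at least $\delta^{k+1}$. At each of them, the conditional probabilities of $f=1$ and of $g=1$ therefore differ by at most $\nu\delta^{-k-1}$. For large $C$, it follows from~\eqref{eq:strong} that some junta variable has gain $\Omega(t^2)$.

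For a variable outside the junta, the three arguments of $\G$ lie within $\nu\delta^{-k-1}$ of one point of $[\delta^k,1-\delta^k]$. Being concave with values in $[0,1]$, the function $\G$ is $2\delta^{-k}$-Lipschitz on $[\delta^k/2,1-\delta^k/2]$. So such a variable has gain at most $4\nu\delta^{-2k-1}$, which is smaller when $C$ is large. Thus every path queries junta variables until $g$ is constant. At depth $k$ the function $g$ is constant on every leaf, and the majority labels have error at most $\nu$.
\end{proof}

The exponential dependence on $k$ in item~1 is necessary, already for the Gini function. In the construction of~\cite{BLQT21}, at every node that fixes only memory bits, every free memory bit has larger gain than every addressing bit. The same then holds on average over a level, so their lower bound applies to level-wise trees.

\section{Conclusion}

Smoothing makes each fixed node unlikely to be a bad one for a greedy heuristic. We have shown that a slightly corrupted junta can nevertheless lead the heuristic to a bad node, whatever the perturbation is, and keep it at such nodes for $(1-o(1))n$ levels. A dimension-free agnostic guarantee for these heuristics must therefore rest on more than generic feature biases.

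The constant $C$ in Theorem~\ref{thm:main} is very large, and it would be interesting to know the smallest parity for which the phenomenon occurs. Our sensors also rely on the heuristic maximizing the gain quite accurately. Does the lower bound survive when each node chooses among a random constant fraction of the features, as in a random forest, or does that randomness restore a dimension-free guarantee?

\end{document}
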